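\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\Tbb}{T_{\mathrm{bb}}}
\newcommand{\Tsi}{T_{\mathrm{si}}}
\newcommand{\Tgen}{T_{\mathrm{gen}}}
\newcommand{\rk}{\operatorname{rk}}

\title{Bounded-Time Shortcuts to Adiabaticity\\ for a Quantum Piston with a Kicked Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fastest transitionless expansion, by a factor $\gamma$, of an ideal
hard-wall quantum piston assisted by a harmonic potential of bounded stiffness.
For scale-invariant driving with continuous wall velocity, the minimum time is
known and grows like $\ln\gamma$. We keep the stiffness bound and let the wall
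velocity jump. Three jumps, placed at quantum revivals, expand every state exactly
in a time below $\pi/2+2\arctan(1/\gamma)$, in units of the inverse maximal trap
frequency. For a fixed initial box and stiffness bound, this is optimal up to
$O(\gamma^{-2})$ among scale-invariant shortcuts with finitely many jumps. In the
same class we prove the lower bound $\pi/2-2\arctan(1/\gamma)$ and determine when
it is attained. This lower bound extends to anharmonic potentials with the same
curvature bound and an independently moving wall, under a smoothness assumption
and provided the adiabatic phases are reproduced. Smooth controls achieve the
upper bound with arbitrarily small error, uniformly in the initial state.
\end{abstract}

\section{Introduction}

A trapped quantum gas can be cooled by opening its trap. If this is done slowly,
the energy levels drop while their populations stay fixed. Slow processes,
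however, leave time for decoherence and limit the power of thermal machines.
Shortcuts to adiabaticity reach the adiabatic final state in finite time
\cite{Berry09,Chen10,Review}, and one would like to know how short they can be
when the controls are bounded.

For a box with a moving wall, the \emph{quantum piston}, del Campo and Boshier
\cite{Box} obtained shortcuts by adding a harmonic potential which keeps the
evolution scale invariant. Stefanatos \cite{Stef13} found the fastest such
shortcut under a bound on the stiffness. Its wall velocity is continuous, and its
duration grows logarithmically with the expansion factor $\gamma$. Logarithmic
times also govern harmonic traps with bounded stiffness \cite{Hoffmann,Stef17}.
Impulsive potentials speed up scale-invariant expansions \cite{Dupays}, but they
violate every stiffness bound. Approximate control of individual states by moving
walls is treated in \cite{Balmaseda}. Our construction draws on three other known
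facts. A jump of the wall velocity acts on the particle as a phase kick
\cite{Seba}; see also \cite{Amore} for a rigidly moving box. A uniformly expanding
box has revivals in a rescaled time \cite{Cooney}. Finally, opposite kicks
separated by a revival cancel, an effect called quantum antiresonance
\cite{Dana,Traces}.

In this paper we show that jumps of the wall velocity remove the logarithmic
growth, with the same stiffness bound and with no error in the final state. In
Section~\ref{sec:model} we formulate two time-optimal problems, one for
scale-invariant driving and one for general potentials. In
Section~\ref{sec:shortest} we construct the shortcuts and prove lower bounds. In
both problems the optimal time tends to $\pi/2$ as $\gamma\to\infty$, and we find
it exactly at resonant parameter values. The second problem assumes a smoothness
condition and asks for the adiabatic phases as well as the populations. In
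Section~\ref{sec:results} we compare the results with \cite{Stef13}, smooth out
the jumps, and discuss the cost of the method and its bearing on cooling rates.
Section~\ref{sec:conclusion} lists what remains open.

\section{Shortcuts for a Piston with a Kicked Wall}
\label{sec:model}

\subsection{Expansion in the Comoving Frame}

A particle of mass $m$ lies in a box of initial width $a_0$. It is subject to an
auxiliary potential whose stiffness is at most $k_0$ in absolute value. We measure
time in units of $T_0=\sqrt{m/k_0}$ and length in units of $a_0/\pi$. The
Schr\"odinger equation becomes
\begin{equation}\label{schr}
i\psi_t=-h\psi_{xx}+V(x,t)\psi,\quad 0<x<\pi a(t),\qquad
h=\frac{\pi^2\hbar T_0}{2ma_0^2},
\end{equation}
with Dirichlet boundary conditions and real $V$. The stiffness bound reads
\begin{equation}\label{bound}
|2hV_{xx}|\le 1 .
\end{equation}
A harmonic potential of stiffness $k_0u(t)$ is $V=ux^2/(4h)$, and then
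\eqref{bound} says that $|u|\le1$.

A \emph{protocol} of duration $T$ is a pair $(a,V)$ with the following properties.
The function $a$ is continuous and positive, with $a=1$ for $t\le0$ and
$a=\gamma>1$ for $t\ge T$. The velocity $\dot a$ is piecewise Lipschitz, with at
most finitely many jumps. The jump times $0\le t_0<\dots<t_N\le T$ are called
\emph{corners}. The potential satisfies \eqref{bound} and vanishes for
$t\notin[0,T]$. Throughout, $\ddot a$ is the derivative of $\dot a$ between corners.

We use the standard change of variables \cite{BerryKlein,Box}
\[
\psi=a^{-1/2}\exp\Bigl(\frac{i\dot a x^2}{4ha}\Bigr)\phi(y,s),\qquad
y=\frac xa,\qquad s=h\int_0^t\frac{dt'}{a(t')^2},
\]
and write $S=s(T)$ and $s_j=s(t_j)$. Between corners, substitution gives
\begin{equation}\label{comoving}
i\phi_s=H\phi+W\phi,\qquad
W(y,s)=\frac{a^2}{h}\Bigl[V(ay,t)+\frac{a\ddot a}{4h}y^2\Bigr].
\end{equation}
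Here $H=-\partial_y^2$ is the Dirichlet operator on $(0,\pi)$, with eigenvalues
$n^2$ and eigenfunctions $\varphi_n=\sqrt{2/\pi}\sin ny$. At a corner $\psi$ is
continuous in time, so $\phi$ is multiplied by the \emph{kick}
\[
K(c_j)=e^{-ic_jy^2},\qquad
c_j=\frac{a(t_j)\,[\dot a(t_j^+)-\dot a(t_j^-)]}{4h}\ne0 .
\]
Since $a\dot a$ vanishes outside $[0,T]$, we have
\begin{equation}\label{balance}
\int_0^T(\dot a^2+a\ddot a)\,dt=-4h\sum_jc_j .
\end{equation}

Let $U$ be the propagator from $\phi(\cdot,0^-)$ to $\phi(\cdot,S^+)$, and let
$F(r)=e^{-irH}$. A protocol is a \emph{shortcut} if every $\varphi_n$ is an
eigenvector of $U$, that is, if all populations are preserved. It is
\emph{phase-exact} if $U=e^{i\chi}F(S)$ for some real $\chi$. In that case the
final state equals the adiabatic one, dynamical phases included, up to a global
phase.

\subsection{Bang-Bang Approach}

We call a protocol \emph{scale invariant} if
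\begin{equation}\label{si}
V=\frac{u(t)x^2}{4h},\qquad \ddot a=-ua\ \text{ between corners},\qquad |u|\le1 .
\end{equation}
Then $W=0$. If there are no corners, $U=F(S)$. The main theorem of \cite{Stef13}
states that the least duration of a scale-invariant protocol without corners is
\begin{equation}\label{bb}
\Tbb=\sinh^{-1}\sqrt{\frac{\gamma^2-1}{2}}
+\sin^{-1}\Bigl(\frac1\gamma\sqrt{\frac{\gamma^2-1}{2}}\Bigr).
\end{equation}
It is attained by $u=-1$ followed by $u=1$.

\subsection{Revival Approach}

In the presence of corners, the propagator for $W=0$ is
\begin{equation}\label{word}
U_0=F(S-s_N)K(c_N)F(s_N-s_{N-1})\cdots F(s_1-s_0)K(c_0)F(s_0).
\end{equation}
A single kick causes transitions. But $F(2\pi)=I$, so kicks whose times $s_j$
differ by multiples of $2\pi$ combine into $K(\sum_jc_j)$ and may cancel. This
suggests the following problem.

\begin{prob}\label{p1}
Find the infimum $\Tsi$ of the durations of scale-invariant shortcuts, with any
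finite number of corners at arbitrary times.
\end{prob}

We also consider anharmonic potentials which are not tied to the wall. Call a
protocol \emph{regular} if $W$ agrees almost everywhere with a $C^\infty$ function
on $[0,\pi]\times\mathbb R$ satisfying $W=W_s=0$ at each corner time $s_j$. All
scale-invariant protocols are regular. So are all protocols in which $a$ and $V$
are $C^\infty$ for $t\in\mathbb R$.

\begin{prob}\label{p2}
Find the infimum $\Tgen$ of the durations of regular phase-exact protocols.
\end{prob}

\section{The Shortest Shortcuts}
\label{sec:shortest}

Whether a protocol with corners is a shortcut depends on the operator product
\eqref{word}. To analyze it we use the following form of Ingham's inequality, due
to Beurling and Kahane; see \cite[Chapter~9]{KL}.

\begin{thm}[Averaged gap condition]\label{ingham}
Let $\lambda_1<\lambda_2<\cdots$ be integers such that
$\lambda_{k+L}-\lambda_k\ge Lg$ for all $k$, where $L\ge1$ is an integer and $g>0$.
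For every interval $J$ with $|J|>2\pi/g$ there is $\eta>0$ such that
$\int_J|\sum_kb_ke^{i\lambda_k\theta}|^2d\theta\ge\eta\sum_k|b_k|^2$ for all finite sums.
\end{thm}

\begin{defn}
We set
\[
T_\pm=\frac\pi2\pm2\arctan\frac1\gamma,\qquad
\rho=\frac{h(\gamma^2-1)}{2\pi\gamma(\gamma^2+1)} .
\]
Thus $\cos T_\pm=\mp2\gamma/(\gamma^2+1)$ and $\sin T_\pm=(\gamma^2-1)/(\gamma^2+1)$.
The pair $(\gamma,h)$ is \emph{resonant} if $\rho$ is an integer.
\end{defn}

\begin{thm}[Optimal scale-invariant expansion]\label{main}
Let $\gamma>1$ and $h>0$.
\begin{enumerate}
\item[(a)] There is a scale-invariant phase-exact protocol of duration $T<T_+$,
with $u=1$ on $(0,T)$ and at most three corners.
\item[(b)] The optimal time in Problem~\ref{p1} satisfies
\[
\min\Bigl\{\Tbb,\ T_+-\frac{2\pi h}{1+\gamma^2}\Bigr\}\le\Tsi\le\min\{\Tbb,T_+\}.
\]
In particular, $\Tsi=\pi/2+2/\gamma+O(\gamma^{-2})$ as $\gamma\to\infty$ with $h$ fixed.
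\item[(c)] We have $T_-\le\Tsi\le T_-\lceil\rho\rceil/\rho$. A scale-invariant
shortcut of duration $T_-$ exists if and only if $(\gamma,h)$ is resonant. It is
then unique, with $u=1$ and $a=\cos t+\gamma\sin t$ on $(0,T_-)$.
\end{enumerate}
\end{thm}

\begin{thm}[General potentials]\label{general}
For all $\gamma>1$ and $h>0$, the optimal time in Problem~\ref{p2} satisfies
\[
T_-\le\Tgen\le\min\{\Tbb,\ T_+,\ T_-\lceil\rho\rceil/\rho\}.
\]
In particular, $\Tgen=T_-$ at resonance. For fixed $\gamma$,
$\lim_{h\to0}\Tgen=\min\{\Tbb,T_+\}$.
\end{thm}

We prove the upper bounds first. We then find restrictions on kicks that cancel,
and deduce the lower bounds from them.

\subsection{Construction of the Shortcuts}\label{sec:construct}

For $0<\theta<\pi$ and $p,q\in\mathbb C$, the solution of $\ddot z=-z$ joining $p$
to $q$ in time $\theta$ is $z=[p\sin(\theta-t)+q\sin t]/\sin\theta$. Its action is
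\begin{equation}\label{action}
\int_0^\theta(|\dot z|^2-|z|^2)\,dt
=\frac{(|p|^2+|q|^2)\cos\theta-2\operatorname{Re}(\bar pq)}{\sin\theta}.
\end{equation}
By Wirtinger's inequality, every other $H^1$ path with the same endpoints has
strictly larger action. If $p,q>0$, then $z>0$ and
$\frac{d}{dt}(z^{-1}\sin t)=p/z^2$, so
\begin{equation}\label{clock}
\int_0^\theta\frac{dt}{z^2}=\frac{\sin\theta}{pq}.
\end{equation}
For a protocol we write $\mathcal A=\int_0^T(\dot a^2-a^2)\,dt$.

\begin{proof}[Proof of Theorem~\ref{main}(a) and of all upper bounds]
Choose $\mu\ge1/(4\gamma)$ such that $h\mu$ is a multiple of $2\pi$, and let
\begin{equation}\label{root}
\Phi_\mu(T)=(1+\gamma^2)\cos T+2\gamma-\frac{4\sin T}{\mu}+\frac{\sin^2T}{\gamma\mu^2}.
\end{equation}
Then $\Phi_\mu(0)>0$. At $T_+$ the first two terms cancel and
$0<\sin T_+<4\gamma\mu$, so $\Phi_\mu(T_+)<0$. Fix a root $T\in(0,T_+)$ and put
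\[
D=|\gamma+e^{iT}|,\qquad \theta_1=\arg(\gamma+e^{iT}),\qquad
\theta_2=\arg(1+\gamma e^{iT}),\qquad a_*=\frac{\sin T}{\mu D}.
\]
Both angles lie in $(0,\pi)$. Their sum is $T$, because
$(\gamma+e^{iT})(1+\gamma e^{iT})=D^2e^{iT}$. Moreover
\[
\sin\theta_1=\frac{\sin T}{D},\quad \sin\theta_2=\frac{\gamma\sin T}{D},\quad
\cos\theta_1=\frac{\gamma+\cos T}{D},\quad \cos\theta_2=\frac{1+\gamma\cos T}{D}.
\]
Take $u=1$. Let $a$ follow $\ddot a=-a$ from $1$ to $a_*$ in time $\theta_1$, and
then from $a_*$ to $\gamma$ in time $\theta_2$. By \eqref{clock}, $s$ increases by
$h\mu$ on each arc. Hence $F(S)=I$ and $U=K(\sum_jc_j)$. Adding \eqref{action}
over the two arcs gives
\[
\mathcal A\sin T=(1+\gamma^2)\cos T+2\gamma-4a_*D+\frac{a_*^2D^2}{\gamma}=\Phi_\mu(T)=0 .
\]
By \eqref{balance}, $\sum_jc_j=0$. Thus $U=I=F(S)$, which proves (a).

Next let $\nu=\rho/\lceil\rho\rceil\le1$, and take $u=\nu^2$ and
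$a=\cos\nu t+\gamma\sin\nu t$ on $(0,T_-/\nu)$. The point $(a,\dot a)$ moves from
$(1,\nu\gamma)$ to $(\gamma,\nu)$, so the two kicks have strengths
$\pm\nu\gamma/(4h)$. By \eqref{clock},
$S=h\sin T_-/(\nu\gamma)=2\pi\lceil\rho\rceil$. Again $U=I=F(S)$.

These two protocols and the one attaining \eqref{bb} are admissible in both
problems. This gives all the upper bounds in Theorems~\ref{main} and~\ref{general}.
\end{proof}

\subsection{Which Kicks Can Cancel}

We identify $L^2(0,\pi)$ with the odd functions on the circle
$\mathbb T=\mathbb R/2\pi\mathbb Z$, with coordinate $y\in(-\pi,\pi)$. Let
$e_n=e^{iny}/\sqrt{2\pi}$ for $n\in\mathbb Z$. We extend $F(r)$ to
$L^2(\mathbb T)$ by $F(r)e_n=e^{-irn^2}e_n$. Let $Z$ be multiplication by $e^{iy}$,
and let $R_\theta f=f(\cdot+\theta)$. Applying both sides to $e_n$ shows that
\begin{equation}\label{weyl}
Y_s:=F(s)^*ZF(s)=e^{is}ZR_{2s}.
\end{equation}
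For $\zeta\in\mathbb C$, let $K_\zeta(c)$ be multiplication by
$e^{-ic(y+\zeta)^2}$, $y\in(-\pi,\pi)$. For a protocol with at least one corner, set
\[
X_\zeta=\bigl[F(s_N)^*K_\zeta(c_N)F(s_N)\bigr]\cdots\bigl[F(s_0)^*K_\zeta(c_0)F(s_0)\bigr].
\]
The operator $X_0$ is unitary and commutes with $y\mapsto-y$. On odd functions it
equals $F(S)^*U_0$.

\begin{lem}\label{continuation}
(i) If $F(S)^*U_0-e^{i\chi}I$ is compact, then it is zero.
(ii) If every $\varphi_n$ is an eigenvector of $U_0$, then $X_\zeta=X_0$ on
$L^2(\mathbb T)$ for all $\zeta\in\mathbb C$.
\end{lem}

\begin{proof}
Let $\alpha=(2s_0,\dots,2s_N)\in\mathbb T^{N+1}$. Let $\Omega$ be the compact group
$\overline{\mathbb Z\alpha}$, with its Haar probability measure. For
$f\in L^\infty(\mathbb T)$ and $\omega\in\Omega$ put
\[
[f]_j(\omega)=F(s_j)^*f(\cdot+\omega_j)F(s_j).
\]
This family of operators is strongly continuous in $\omega$. By \eqref{weyl} it
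satisfies the covariance relation
\begin{equation}\label{cov}
Z^*A(\omega)Z=A(\omega+\alpha).
\end{equation}
The same is true of $X_\zeta(\omega)=[K_\zeta(c_N)]_N(\omega)\cdots[K_\zeta(c_0)]_0(\omega)$,
and $X_\zeta(0)=X_\zeta$.

Fix $k,l\in\mathbb Z$. For large $n$, parity and \eqref{cov} give
\[
\langle\varphi_{n+l},F(S)^*U_0\varphi_{n+k}\rangle
=\langle e_{n+l}-e_{-n-l},X_0e_{n+k}\rangle
=\langle e_l-e_{-2n-l},X_0(n\alpha)e_k\rangle .
\]
Every $\omega\in\Omega$ is the limit of $n\alpha$ along some sequence
$n\to+\infty$. Along it $X_0(n\alpha)e_k\to X_0(\omega)e_k$ in norm, while
$e_{-2n-l}\to0$ weakly. Therefore
\begin{equation}\label{limit}
\langle e_l,X_0(\omega)e_k\rangle=\lim\langle\varphi_{n+l},F(S)^*U_0\varphi_{n+k}\rangle .
\end{equation}
A compact operator does not contribute to this limit. Taking $\omega=0$ proves (i).

For (ii), let $\mathcal M$ be the algebra of essentially bounded measurable
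families satisfying \eqref{cov}, modulo equality almost everywhere. This is the
crossed product $L^\infty(\Omega)\rtimes\mathbb Z$. It is a von Neumann algebra
with the faithful normal tracial state
$\tau(A)=\int_\Omega\langle e_0,A(\omega)e_0\rangle\,d\omega$. Let $\rk A$ be the
trace of the support projection of $A^*A$. We use the standard properties
\cite[Chapter~V]{Takesaki}
\[
\rk(A+B)\le\rk A+\rk B,\qquad \rk(BAC)\le\rk A,\qquad \tau(A^*A)\le\|A\|^2\rk A .
\]
The map $f\mapsto[f]_j$ is a $*$-homomorphism, and $\tau([f]_j)$ is the mean of $f$.
Hence $\rk[f]_j=|\{f\ne0\}|/2\pi$.

By \eqref{limit}, each $X_0(\omega)$ is diagonal in the basis $(e_n)$, so it
commutes with translations. For real $\zeta\in(0,2\pi)$ we obtain
\[
X_0(\cdot)=R_\zeta X_0(\cdot)R_\zeta^*
=[R_\zeta K_0(c_N)R_\zeta^*]_N\cdots[R_\zeta K_0(c_0)R_\zeta^*]_0 .
\]
The multipliers $R_\zeta K_0(c)R_\zeta^*$ and $K_\zeta(c)$ agree outside the arc
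$[\pi-\zeta,\pi]$. Replacing the factors one at a time gives
\[
\rk\bigl(X_\zeta(\cdot)-X_0(\cdot)\bigr)\le\frac{(N+1)\zeta}{2\pi}.
\]
The map $\zeta\mapsto X_\zeta(\cdot)$ is entire with values in $\mathcal M$. If it
were not constant, then for some $p\ge1$ the elements
$B_\zeta=\zeta^{-p}(X_\zeta(\cdot)-X_0(\cdot))$ would converge in norm to some
$B\ne0$ as $\zeta\downarrow0$. But
$\tau(B_\zeta^*B_\zeta)\le\|B_\zeta\|^2(N+1)\zeta/2\pi\to0$, which contradicts
faithfulness. So for each $\zeta\in\mathbb C$ we have $X_\zeta(\omega)=X_0(\omega)$
almost everywhere. Haar measure has full support, and strong continuity gives
the equality at $\omega=0$.
\end{proof}

The next lemma says that a wave which starts in a short arc is seen in every
somewhat longer arc, wherever that arc lies. Its proof adapts the duality idea
of Matei and Meyer \cite{MM}.

\begin{lem}\label{spread}
Let $r>0$, and let $I,J\subset\mathbb T$ be arcs with $|J|>|I|+2r$. There is
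$\eta>0$ such that $\|1_JF(r)f\|\ge\eta\|f\|$ for all $f$ vanishing outside $I$.
\end{lem}

\begin{proof}
Regard $I$ and $J$ as real intervals. For $y\in\mathbb R$ and $M\ge1$, let
\[
\Lambda_{y,M}=\{n\in\{1,\dots,M\}:\ y+2rn\in I+2\pi\mathbb Z\}.
\]
Each translate of $I$ contains at most $p=\lfloor|I|/(2r)\rfloor+1$ of the points
$y+2rn$. Thus $pq+1$ elements of $\Lambda_{y,M}$ involve at least $q+1$ translates,
and the increasing enumeration of $\Lambda_{y,M}$ satisfies
$2r(\lambda_{k+pq}-\lambda_k)\ge2\pi(q-1)$. This is the gap condition of
Theorem~\ref{ingham} with $L=pq$ and
\[
\frac{2\pi}{g}=\frac{2rpq}{q-1}\le(|I|+2r)\frac{q}{q-1}<|J|,
\]
once $q$ is fixed large enough. One constant $\eta'>0$ in that theorem serves all
the sets $\Lambda_{y,M}$. Indeed, there are only countably many of them, and
widely spaced translates of them form one sequence with the same gap condition.

By \eqref{weyl}, $|Y_r^nf(y)|=|f(y+2rn)|$. For $1\le n\le M$ this vanishes unless
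$n\in\Lambda_{y,M}$. We apply the inequality for each $y$ and integrate, to get
\[
\int_J\Bigl\|\sum_{n=1}^Me^{-in\theta}Y_r^nf\Bigr\|^2d\theta\ge\eta'M\|f\|^2 .
\]
Since $Y_r^n=F(r)^*Z^nF(r)$, the left side equals
\[
\int_{\mathbb T}|F(r)f(y)|^2\int_J\Bigl|\sum_{n=1}^Me^{in(y-\theta)}\Bigr|^2d\theta\,dy .
\]
Divide by $2\pi M$ and let $M\to\infty$. By Fej\'er's theorem and dominated
convergence, the limit is $\|1_JF(r)f\|^2$.
\end{proof}

\begin{lem}\label{cancel}
Suppose that there is at least one corner and that every $\varphi_n$ is an
eigenvector of $U_0$. Then $\sum_jc_j=0$ and $s_N-s_0\ge\pi$.
\end{lem}

\begin{proof}
By Lemma~\ref{continuation}, $\|X_\zeta\|=1$ for all $\zeta$. With $C=\sum_jc_j$,
expanding $(y+\zeta)^2$ gives
\[
1=\|X_\zeta\|\le|e^{-iC\zeta^2}|\exp\Bigl(2\pi|\zeta|\sum_j|c_j|\Bigr).
\]
If $C\ne0$, the right side tends to zero along a ray on which $-iC\zeta^2<0$.
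Hence $C=0$.

Suppose now that $s_N-s_0<\pi$, and write $r_j=s_j-s_{j-1}$. Take
$\zeta=i\lambda/2$ with $\lambda\to+\infty$, so that the multiplier $K_\zeta(c)$
has modulus $e^{\lambda cy}$. Put $\ell_j=2(s_j-s_0)+(2j+1)\delta$, where
$\delta>0$ is so small that $\ell_N+\delta<2\pi$. In $(-\pi,\pi)$ consider the arcs
\[
J_j=\{y:\ y\operatorname{sgn}c_j>\pi-\ell_j\},\qquad
I_j=\{y:\ y\operatorname{sgn}c_j>\pi-\ell_j-\delta\}.
\]
Then $|J_{j+1}|>|I_j|+2r_{j+1}$. Fix a unit vector $g_0$ supported in $J_0$, and
define $f_j=K_\zeta(c_j)g_j$ and $g_{j+1}=F(r_{j+1})f_j$.

We claim that $\|1_{J_j}g_j\|\ge\eta_j\|g_j\|$ for large $\lambda$, with
$\eta_j>0$ independent of $\lambda$. This is clear for $j=0$. If it holds for $j$, then
\begin{equation}\label{growth}
\|f_j\|\ge\eta_je^{\lambda|c_j|(\pi-\ell_j)}\|g_j\|,\qquad
\|(1-1_{I_j})f_j\|\le e^{\lambda|c_j|(\pi-\ell_j-\delta)}\|g_j\|=o(\|f_j\|).
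\end{equation}
Lemma~\ref{spread}, applied to $1_{I_j}f_j$, gives the claim for $j+1$.

We have $\|f_N\|\le\|X_\zeta\|=1$. Multiplying the first inequalities in
\eqref{growth} therefore shows that $\sum_j|c_j|(\pi-\ell_j)\le0$. As
$\delta\to0$ this becomes
\[
\sum_j|c_j|\,[\pi-2(s_j-s_0)]\le0 .
\]
The operators $F(r)$ and $K_\zeta(c)$ are symmetric for the bilinear pairing
$\int fg$. So the product $K_\zeta(c_N)F(r_N)\cdots F(r_1)K_\zeta(c_0)$ keeps its
norm when the order of the factors is reversed. The same argument then gives
\[
\sum_j|c_j|\,[\pi-2(s_N-s_j)]\le0 .
\]
Adding the two inequalities yields $s_N-s_0\ge\pi$, a contradiction.
\end{proof}

\subsection{Lower Bounds for Scale-Invariant Shortcuts}

\begin{lem}\label{time}
Let $\sigma=\int_0^Ta^{-2}dt=S/h$. If $\mathcal A\le0$, then
\[
T\ge T_-\qquad\text{and}\qquad T\ge T_+-\frac{2\pi^2}{(1+\gamma^2)\sigma}.
\]
Equality in the first bound forces $a=\cos t+\gamma\sin t$ on $[0,T]$.
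\end{lem}

\begin{proof}
We may assume that $T<T_+<\pi$. For real $\vartheta$, the path
$z(t)=a(t)e^{i\vartheta s(t)/S}$ joins $1$ to $\gamma e^{i\vartheta}$ and has
action $\mathcal A+\vartheta^2/\sigma$. Comparison with \eqref{action} gives
\[
\frac{(1+\gamma^2)\cos T-2\gamma\cos\vartheta}{\sin T}
\le\mathcal A+\frac{\vartheta^2}{\sigma}\le\frac{\vartheta^2}{\sigma}.
\]
With $\vartheta=0$ we get $T\ge T_-$. If $T=T_-$, then $a$ is the unique
minimizer of the action, namely $\cos t+\gamma\sin t$. With $\vartheta=\pi$ we get
$(1+\gamma^2)(\cos T-\cos T_+)\le\pi^2\sigma^{-1}\sin T$. Since the sine is concave
and nonnegative on $[0,\pi]$, we also have
$\cos T-\cos T_+\ge\frac12(T_+-T)\sin T$. The second bound follows.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
For a scale-invariant shortcut, Lemma~\ref{cancel} and \eqref{balance} give
\[
\mathcal A\le\int_0^T(\dot a^2-ua^2)\,dt=0 .
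\]
Hence $T\ge T_-$. If there are no corners, then $T\ge\Tbb$ by \eqref{bb}.
Otherwise $\sigma\ge\pi/h$ by Lemma~\ref{cancel}, and Lemma~\ref{time} gives
$T\ge T_+-2\pi h/(1+\gamma^2)$. This proves the lower bounds in (b) and (c).

At resonance, the second protocol of Section~\ref{sec:construct} has duration
$T_-$. Conversely, let a scale-invariant shortcut have duration $T_-$. Then
$a=\cos t+\gamma\sin t$, so $u=1$ and $S=2\pi\rho$. The only kicks are
$c=\gamma/(4h)$ at $s=0$ and $-c$ at $s=S$. For $\zeta=1/(2c)$, the identity
$X_\zeta=X_0$ of Lemma~\ref{continuation} reduces to $ZF(S)Z^*=F(S)$. Applying it
to $e_1$ gives $e^{-iS}=1$, so $\rho$ is an integer.
\end{proof}

\subsection{Lower Bounds for General Potentials}

Here the main step is an identity read off from the highly excited levels, in the
spirit of Ambarzumian's theorem \cite{Amb}. Let $\overline W(s)$ be the mean of
$W(\cdot,s)$ over $(0,\pi)$.

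\begin{lem}\label{trace}
For a regular phase-exact protocol, $U_0$ is a scalar multiple of $F(S)$, and
\begin{equation}\label{sumrule}
\int_0^S\!\!\int_0^\pi(W-\overline W)^2\,dy\,ds=\int_0^S\!\!\int_0^\pi W_{yy}\,dy\,ds .
\end{equation}
Here $U_0=F(S)$ if there are no corners.
\end{lem}

\begin{proof}
Subtracting $\overline W$ changes only the global phase, so assume that
$\overline W=0$. Then $G=\int_0^yW\,dy'$ vanishes at $y=0$ and $y=\pi$. The corners
divide $[0,S]$ into intervals, at whose endpoints $W=W_s=0$. Let $[s',s'']$ be one
of them, and let $P$ be the propagator of \eqref{comoving} over it.

Put $\mathcal L=i\partial_s+\partial_y^2-W$ and $A_0=1$. The equations
$2i\partial_yA_{k+1}=-\mathcal LA_k$, $k=0,1,2$, are solved by
\[
A_1=-\frac i2G,\qquad
A_2=\frac i4\int_0^yG_s\,dy'+\frac W4-\frac{G^2}{8}+d(s),\qquad
A_3=\frac i2\int_0^y\mathcal LA_2\,dy',
\]
where $d$ is any smooth function. Integration by parts gives
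\[
\int_0^\pi\partial_y^2A_2\,dy=\frac14\int_0^\pi W_{yy}\,dy,\qquad
\int_0^\pi WA_2\,dy=\frac14\int_0^\pi W^2dy-\frac i8\frac{d}{ds}\int_0^\pi G^2dy .
\]
So $A_3$ vanishes at $y=\pi$ exactly when
\[
i\frac{d}{ds}\int_0^\pi\Bigl(A_2+\frac{G^2}{8}\Bigr)dy=\frac14\int_0^\pi(W^2-W_{yy})\,dy .
\]
Define $d$ by this equation and $d(s')=0$. Then $d(s'')=-i\beta_P$, where
\[
\beta_P=\frac1{4\pi}\int_{s'}^{s''}\!\!\int_0^\pi(W^2-W_{yy})\,dy\,ds .
\]
Let $\phi^{(n)}=e^{-in^2s+iny}\sum_{k=0}^3n^{-k}A_k$. Because $A_1$ and $A_3$ vanish
at both walls, $\phi^{(n)}-\phi^{(-n)}$ satisfies the Dirichlet conditions. It
solves \eqref{comoving} with a residual $O(n^{-3})$. Duhamel's formula yields, in $L^2$,
\[
P\varphi_n=F(s''-s')(1-i\beta_Pn^{-2})\varphi_n+O(n^{-3}).
\]
Since $\sum n^{-2}<\infty$, the operator $P$ has the form
\begin{equation}\label{form}
E+(-i\beta E+B)H^{-1},\qquad B\text{ compact},
\end{equation}
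with $E=F(s''-s')$ and $\beta=\beta_P$. A kick has this form with $E=K(c)$,
$\beta=0$ and $B=0$.

The operator $K(-c)$ preserves the domain of $H$, and $[H,K(-c)]$ is a first-order
differential operator. Hence $HK(-c)H^{-1}-K(-c)$ is compact. Taking adjoints, we
find that $H^{-1}E=(E+B')H^{-1}$ with $B'$ compact, for $E=K(c)$. This relation
is trivial for $E=F(r)$, and it passes to products. Consequently, when our
factors \eqref{form} are multiplied, the operators $E$ multiply and the numbers
$\beta$ add. We obtain
\[
e^{i\chi}F(S)=U=U_0+(-i\beta U_0+B)H^{-1},\qquad \beta=\sum_P\beta_P,
\]
with $B$ compact. The last term is compact, so $U_0=e^{i\chi}F(S)$. This follows
from Lemma~\ref{continuation}(i) if there are corners, and is immediate otherwise.
As $H^{-1}$ has dense range, $i\beta U_0=B$. But $U_0$ is unitary and $B$ is
compact, so $\beta=0$. This is \eqref{sumrule}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{general}]
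Consider a regular phase-exact protocol. By Lemmas~\ref{trace} and~\ref{cancel},
$\sum_jc_j=0$, and there are no corners if $S<\pi$. With $v=2hV_{xx}(ay,t)\in[-1,1]$,
\begin{equation}\label{curv}
W_{yy}=\frac{a^3}{2h^2}(\ddot a+va).
\end{equation}
Using \eqref{sumrule}, $ds=h\,dt/a^2$ and \eqref{balance}, we find
\begin{equation}\label{variance}
\int_0^S\!\!\int_0^\pi(W-\overline W)^2\,dy\,ds
\le\frac{\pi}{2h}\int_0^T(a\ddot a+a^2)\,dt=-\frac{\pi}{2h}\mathcal A .
\end{equation}
Thus $\mathcal A\le0$, and $T\ge T_-$ by Lemma~\ref{time}.

It remains to find the limit as $h\to0$. Suppose that along a sequence $h\to0$
there are such protocols with $T\le T'<\min\{\Tbb,T_+\}$, where $T'$ is fixed. By
Lemma~\ref{time}, $\sigma$ is bounded. So $S=h\sigma\to0$, and eventually there
are no corners. Apply Wirtinger's inequality to $a$ minus its affine interpolant.
Together with $\mathcal A\le0$ this gives, in $L^2(0,T)$,
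\[
\|\dot a\|\le\|a\|\le\gamma\sqrt\pi+\frac{T'}{\pi}\|\dot a\|.
\]
Hence $\|a\|$ and $\|\dot a\|$ are bounded. Since
$|\ln a(t)|\le\|\dot a\|\sqrt\sigma$, the functions $a$ are uniformly bounded above
and away from zero.

Let $\kappa=(2/\pi)\sin^2y$ and $\bar u=\int_0^\pi\kappa v\,dy$, so that
$|\bar u|\le1$. Multiply \eqref{curv} by $\kappa$ and integrate by parts twice:
\[
\frac{a^3}{2h^2}(\ddot a+\bar ua)=\int_0^\pi\kappa''(W-\overline W)\,dy .
\]
As $\int_0^\pi(\kappa'')^2dy=8/\pi$, the Cauchy--Schwarz inequality and
\eqref{variance} give
\[
\int_0^Ta^4(\ddot a+\bar ua)^2dt\le16h^2\|a\|^2\longrightarrow0 .
\]
Extend to $[0,T']$ by $a=\gamma$ and $\bar u=0$. The functions $a$ are then bounded
in $H^2(0,T')$. Along a subsequence, $a$ converges in $C^1$ to a positive function,
and $\bar u$ converges weakly-$*$ to some $u$ with $|u|\le1$. The limit satisfies
$\ddot a=-ua$ and takes $(a,\dot a)$ from $(1,0)$ to $(\gamma,0)$ in time
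$T'<\Tbb$. This contradicts \eqref{bb}.
\end{proof}

\section{Results and Discussion}
\label{sec:results}

Table~\ref{tab} compares the expansion times. The time $\Tbb$ increases with
$\gamma$ and $T_+$ decreases, and they cross at $\gamma_*\approx3.07$. For
$\gamma\ge\gamma_*$, the three-corner protocol is faster than the bang-bang
protocol for every $h$. For $\gamma<\gamma_*$ and
$h\le(1+\gamma^2)(T_+-\Tbb)/(2\pi)$, Theorem~\ref{main}(b) gives $\Tsi=\Tbb$. In
that range the solution of \cite{Stef13} stays optimal when corners are allowed.
For $\gamma\le\gamma_*$ it is also optimal in Problem~\ref{p2} in the limit
$h\to0$. As $h\to\infty$, both optimal times tend to $T_-$. The new protocols
never need an expulsive potential.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$\gamma$ & 2 & 10 & 100 & 1000\\
\hline
$\Tbb$, optimum of \cite{Stef13} & 1.6908 & 3.4295 & 5.7371 & 8.0397\\
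$T_+$, upper bound for every $h$ & 2.4981 & 1.7701 & 1.5908 & 1.5728\\
$T_-$, optimum at resonance & 0.6435 & 1.3715 & 1.5508 & 1.5688\\
\hline
\end{tabular}
\caption{Expansion times in units of $T_0=\sqrt{m/k_0}$.}
\label{tab}
\end{table}

The corners can be rounded at the price of an arbitrarily small error. The error
is small in operator norm, so no restriction on the energy of the initial state
is needed.

\begin{prop}[Smooth controls]\label{smooth}
For all $\gamma>1$, $h>0$ and $\varepsilon>0$ there is a protocol of duration less
than $T_+$, with $V=ux^2/(4h)$, $a,u\in C^\infty(\mathbb R)$ and $0\le u\le1$,
such that $\|U-F(S)\|<\varepsilon$. The relation $\ddot a=-ua$ is not imposed.
\end{prop}

\begin{proof}
With $\mu$ as in \eqref{root}, choose $T'\in(0,T_+)$ with $\Phi_\mu(T')<0$. Choose
$\nu<1$ so close to $1$ that $\Phi_{\nu\mu}(T')<0$ and $T'/\nu<T_+$. Build the two
arcs from a root of $\Phi_{\nu\mu}$ in $(0,T')$, with $\nu\mu$ in place of $\mu$,
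and replace $a(t)$ by $a(\nu t)$. The result has $u=\nu^2$ and duration less than
$T_+$. Its kicks $c_0,c_1,c_2$ have sum zero and occur at $s_j=jh\mu$.

For a harmonic potential, $W=w(s)y^2$. By \eqref{comoving}, the function $b(s)=1/a$
satisfies
\begin{equation}\label{ermakov}
b''+4wb=\frac{u}{h^2b^3},
\end{equation}
and a kick is an atom of mass $c_j$ in $w$. Take instead
$w=\sum_jc_j\xi_\delta(s-s_j)$, where $\xi_\delta$ is a smooth probability density
supported in $[-\delta,\delta]$. Take a smooth $u$ with values in $[0,\nu^2]$,
supported in $[0,s_2]$ and equal to $\nu^2$ on $[\delta,s_2-\delta]$. Solve
\eqref{ermakov} forward from $b\equiv1$, and also backward from $b\equiv1/\gamma$.

With $w_1=\int_{-\infty}^sw\,ds'$, the pair $(b,b'+4w_1b)$ solves a first-order
system whose coefficients $w_1,w_1^2,u$ converge locally in $L^1$ as $\delta\to0$.
So both solutions converge uniformly to the unsmoothed $b$. By \eqref{ermakov}
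they converge in $C^2$ on $[s_1/3,2s_1/3]$. Join them inside this interval with a
fixed smooth cutoff, and redefine $u$ there by \eqref{ermakov}. The new value is
$\nu^2+o(1)$, which lies in $[0,1]$ for small $\delta$. Setting $dt=ds/(hb^2)$ and
shifting the origin of time gives a smooth protocol of duration less than $T_+$.

Let $Q(s)=F(s)^*y^2F(s)$, which has period $2\pi$. Let $E(c)$ be the time-ordered
exponential of $-ic\,\xi_\delta(s)Q(s)$. Then $F(S)^*U$ is unitarily conjugate to
$E(c_2)E(c_1)E(c_0)$. The Fourier coefficients $q_l$ of $y^2$ on $\mathbb T$ are
summable, and $Q(s)=\sum_lq_lY_s^l$. By \eqref{weyl},
$Y_s^lY_{s'}^k=e^{2ikl(s-s')}Y_{s'}^kY_s^l$. Dominated convergence therefore gives
\[
\Delta_\delta:=\sup_{|s|,|s'|\le\delta}\|[Q(s),Q(s')]\|
\le\sum_{k,l}|q_kq_l|\min\{2,4|kl|\delta\}\longrightarrow0 .
\]
Put $\overline Q=\int\xi_\delta Q\,ds$. Reordering a product of $p$ factors $Q(s)$
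changes it by at most $\binom p2\Delta_\delta\pi^{2(p-2)}$ in norm. Comparing the
Dyson series with the exponential series, we get
\[
\|E(c)-e^{-ic\overline Q}\|\le\tfrac12c^2\Delta_\delta e^{\pi^2|c|}.
\]
The three exponentials have product $I$, because $\sum_jc_j=0$. Hence
$\|U-F(S)\|\to0$.
\end{proof}

The gain in time has a cost. The three-corner protocol passes through the width
$a_*\le h/(2\pi\gamma)$, so for large $\gamma$ it compresses the box strongly
before expanding it. For example, $\gamma=h=10$ and $\mu=2\pi/h$ give
$T\approx1.709$ and $a_*\approx0.16$. For small $h$ some compression is
unavoidable, since Lemma~\ref{cancel} shows that a scale-invariant shortcut with
corners has $\min a\le\sqrt{hT/\pi}$. The construction also depends on the exact
spectrum $n^2$. It applies to noninteracting particles between hard walls, and we
make no claim for soft walls or general interactions.

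There is a consequence for the Otto refrigerator considered in \cite{Stef13}. If
the cold reservoir has temperature $\tau_c$, the expansion factor must be at least
of order $\tau_c^{-1/2}$, and the heat extracted per cycle is $O(\tau_c)$. An
expansion time of order $\ln\gamma$ then limits the cooling rate to
$O(\tau_c/|\ln\tau_c|)$. By Theorem~\ref{main}(a) and time reversal, the expansion
and the compression can each be done exactly in a time below $\pi T_0$, for every
$\gamma$. For the ideal piston, this argument for the logarithmic factor thus
needs a restriction on the wall motion in addition to the stiffness bound. There
is no conflict with the third law, because the heat per cycle still tends to zero.

\section{Conclusion}
\label{sec:conclusion}

Under a fixed stiffness bound, jumps of the wall velocity reduce the optimal time
of an exact scale-invariant expansion from $\ln\gamma+O(1)$ to
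$\pi/2+2/\gamma+O(\gamma^{-2})$, for each fixed $h$. At resonance the optimum is
exactly $\pi/2-2\arctan(1/\gamma)$, and no regular phase-exact protocol with an
anharmonic potential is faster. We have not found the exact optimum for all
nonresonant parameters. Our lower bounds do not cover approximate shortcuts, or
protocols which are not scale invariant and preserve only the populations.

\begin{thebibliography}{99}
\bibitem{Amb} V. Ambarzumian, \"Uber eine Frage der Eigenwerttheorie,
Z. Phys. 53 (1929) 690--695.
\bibitem{Amore} P. Amore, F. M. Fern\'andez, J. L. Valdez, Quantum particles in a
suddenly accelerating potential, arXiv:2206.01354.
\bibitem{Balmaseda} A. Balmaseda, D. Lonigro, J. M. P\'erez-Pardo, On global
approximate controllability of a quantum particle in a box by moving walls,
arXiv:2208.13475.
\bibitem{Berry09} M. V. Berry, Transitionless quantum driving,
J. Phys. A 42 (2009) 365303.
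\bibitem{BerryKlein} M. V. Berry, G. Klein, Newtonian trajectories and quantum waves
in expanding force fields, J. Phys. A 17 (1984) 1805.
\bibitem{Chen10} X. Chen, A. Ruschhaupt, S. Schmidt, A. del Campo,
D. Gu\'ery-Odelin, J. G. Muga, Fast optimal frictionless atom cooling in harmonic
traps: shortcut to adiabaticity, Phys. Rev. Lett. 104 (2010) 063002.
\bibitem{Cooney} K. Cooney, The infinite potential well with moving walls,
arXiv:1703.05282.
\bibitem{Dana} I. Dana, E. Eisenberg, N. Shnerb, Antiresonance and localization in
quantum dynamics, arXiv:cond-mat/9608058.
\bibitem{Box} A. del Campo, M. G. Boshier, Shortcuts to adiabaticity in a
time-dependent box, Sci. Rep. 2 (2012) 648.
\bibitem{Dupays} L. Dupays, D. C. Spierings, A. M. Steinberg, A. del Campo, Exact
delta kick cooling, time-optimal control of scale-invariant dynamics, and shortcuts
to adiabaticity assisted by kicks, arXiv:2104.00999.
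\bibitem{Traces} E. Eisenberg et al., Traces of a quantum anti-resonance in a driven
system, arXiv:cond-mat/9502056.
\bibitem{Review} D. Gu\'ery-Odelin, A. Ruschhaupt, A. Kiely, E. Torrontegui,
S. Mart\'inez-Garaot, J. G. Muga, Shortcuts to adiabaticity: concepts, methods, and
applications, Rev. Mod. Phys. 91 (2019) 045001.
\bibitem{Hoffmann} K. H. Hoffmann, P. Salamon, Y. Rezek, R. Kosloff, Time-optimal
controls for frictionless cooling in harmonic traps, EPL 96 (2011) 60015.
\bibitem{KL} V. Komornik, P. Loreti, Fourier Series in Control Theory, Springer, 2005.
\bibitem{MM} B. Matei, Y. Meyer, Simple quasicrystals are sets of stable sampling,
Complex Var. Elliptic Equ. 55 (2010) 947--964.
\bibitem{Seba} P. \v{S}eba, Quantum chaos in the Fermi-accelerator model,
Phys. Rev. A 41 (1990) 2306.
\bibitem{Stef13} D. Stefanatos, Optimal shortcuts to adiabaticity for a quantum
piston, Automatica 49 (2013) 3079--3083; arXiv:1301.5137.
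\bibitem{Stef17} D. Stefanatos, An exponential bound in the quest for absolute zero,
arXiv:1706.07483.
\bibitem{Takesaki} M. Takesaki, Theory of Operator Algebras I, Springer, 1979.
\end{thebibliography}

\end{document}
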